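# A Multiset Kruskal Theorem with an Application to Underdetermined Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We make three contributions. First, following a suggestion of Lahat and Jutten, we define a Kruskal rank for coupled matrices that do not form a tensor, and we prove the corresponding uniqueness theorem for square, nondegenerate cores. It contains Kruskal's theorem, as well as the uniqueness given by the multiset Schur lemma for such cores. In general it leaves out a controlled fraction of the datasets. Second, we show that for generic cores of comparable sizes the new rank grows linearly with the number of datasets, until it reaches its maximum.

Third, we apply these results to joint independent subspace analysis (JISA) from one covariance matrix, when every dataset may be underdetermined. Let $R$ sources, each of the same dimension in all datasets, be mixed by $K$ matrices of block Kruskal rank at least $R/2+1$ and largest nullity $\delta\ge1$. Let $K\ge5000\nu\delta$, where $\nu$ is the ratio of the largest to the smallest source dimension. Then every such mixing is identifiable for almost all source covariances. For almost all source covariances, even a mixing chosen adversarially in this class leaves at most $24\delta$ datasets unidentified. If $\delta<R/2$ and $K\ge5000\nu\delta+(\delta+1)^3$, the worst case is exactly $\delta$.

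**Keywords** Kruskal rank, Schur's lemma, coupled decompositions, identifiability, underdetermined mixtures, independent vector analysis, data fusion

## 1 Introduction

Two classical results certify that a decomposition is unique. Schur's lemma handles irreducible blocks of any size, but it needs an invertible change of basis. Kruskal's theorem [2] allows factor matrices with more columns than rows, but it concerns rank-one terms of a single tensor. It states that $R$ such terms are unique if the three Kruskal ranks add up to at least $2R+2$.

In [1], Lahat and Jutten extended Schur's lemma to coupled matrices and applied it to JISA with invertible mixing matrices; see also [3, 4]. When the sources are irreducible and their cross-covariances are invertible, the only obstruction to identifiability is a pair of sources related by a *generalized similarity*. This extends the conditions of [5, 6] for independent vector analysis (IVA), where the sources are one-dimensional. At the end of [1], the authors suggest that generalized similarity should lead to a Kruskal rank for multiset data, and through it to uniqueness results for richer models. The present paper carries out that suggestion.

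The model that most needs such a result is underdetermined JISA without temporal diversity. Each pair of datasets supplies a single matrix, and each dataset has its own non-invertible mixing matrix. There is no tensor to which Kruskal's theorem applies, and no change of basis to which Schur's lemma applies.

Earlier results cover neighbouring situations. In [7], underdetermined mixtures of one-dimensional sources are studied through auxiliary tensor decompositions. The deterministic conditions of Gong et al. [8] allow all mixtures to be underdetermined, but they concern one-dimensional sources and need at least $R$ covariance matrices for each pair of datasets. The coupled decompositions of [9] share one factor matrix. For a single tensor, De Lathauwer [10] introduced the $k'$-rank and proved Kruskal-type theorems for block terms with generic cores. Lovitz and Petrov [11] weakened Kruskal's hypothesis for rank-one terms, and Sivan [12] gave a polynomial-time algorithm under their condition. We do not improve on [11, 12] for a single tensor with rank-one terms. To our knowledge, no Kruskal-type condition was available for JISA or IVA from one covariance matrix with all mixtures underdetermined.

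The new rank measures how close the sources come to a block-triangular form that cuts across them. The main new results are Theorems 3.1, 3.2 and 4.1. They also reveal an effect that a single tensor does not show. Once sensors are missing, an unfavourable mixing can hide a few datasets, even for generic sources and arbitrarily large $K$. A multiset Kruskal theorem must therefore allow exceptional datasets, and we count them.

Several ingredients are borrowed. The counting step in Appendix C adapts Kruskal's permutation lemma [2]. One half of Lemma 2 is the product Singleton bound of Randriambololona [13]. The dimension counts in Appendix D are in the spirit of Schofield [14] and Reineke [15], who treat one general quiver representation. Here we need a direct sum of arbitrarily many.

**Notation.** $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\perp$ refers to the bilinear form $x^\top y$. There are $R\ge2$ sources, of dimensions $m_1,\dots,m_R$. For $P\subseteq[R]=\{1,\dots,R\}$, put $m(P)=\sum_{r\in P}m_r$. Let $n=m([R])$ and $\nu=m_{\max}/m_{\min}$, and let $n_j$ be the sum of the $j$ largest $m_r$. Write $\mathbb F^n=V_1\oplus\dots\oplus V_R$ and $V_P=\bigoplus_{r\in P}V_r$. The projections on $V_P$ of a vector $x$ and a subspace $\mathcal X$ are $x_P$ and $\mathcal X_P$. The *support* of either is the set of sources on which its projection is nonzero. We write $H+s$ for $H\cup\{s\}$.

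Section 2 gives the definitions and Section 3 states the algebraic results. Section 4 applies them to JISA, and Section 5 discusses them. The algebraic proofs are in the appendices.

## 2 Basic Definitions

### 2.1 Coupled Block Decompositions

We consider matrices
$$T^{[k,l,q]}=\sum_{r=1}^R A_r^{[k]}S_r^{[k,l,q]}B_r^{[l]\top}=A^{[k]}S^{[k,l,q]}B^{[l]\top},\qquad k\le K,\ l\le L,\ q\le Q. \tag{1}$$
The cores $S_r^{[k,l,q]}$ have size $m_r\times m_r$, and $S^{[k,l,q]}$ is their direct sum. We call the indices $k$ *rows* and the indices $l$ *columns*. Let $A_P^{[k]}$ be the matrix of blocks indexed by $P$, and let $\mathcal A_P^{[k]}$ be its range. The same notation applies to $B$.

Throughout, the cores are *nondegenerate*: for each $(k,l)$, some linear combination of the $S^{[k,l,q]}$ is invertible. For $Q=1$ this is the full-rank requirement of the strict case in [1]. After a change of basis in $q$, we take $S^{[k,l,1]}$ to be invertible.

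**Definition 2.1 (Irreducibility, generalized similarity).** Source $r$ is *reducible* if there are invertible $\Psi^{[k]},\Phi^{[l]}$ such that all $\Psi^{[k]}S_r^{[k,l,q]}\Phi^{[l]}$ have a common proper block-triangular form with square diagonal blocks. Sources $r$ and $s$ are *similar* if $S_s^{[k,l,q]}=\Psi^{[k]}S_r^{[k,l,q]}\Phi^{[l]}$ for some invertible $\Psi^{[k]},\Phi^{[l]}$ and all $k,l,q$.

For covariance matrices whitened within each dataset, these notions reduce to those of [1].

**Definition 2.2 (Block Kruskal rank).** Let $k_A$ be the largest $j\le R$ such that
$$\operatorname{rank}A_P^{[k]}\ge\min\{m(P),n_j\}\quad\text{for all }k\text{ and all }P\subseteq[R].$$
Let $r_A=\min_k\operatorname{rank}A^{[k]}$. Define $k_B$ and $r_B$ likewise.

In particular, any $k_A$ blocks of $A^{[k]}$ have full column rank together. For equal $m_r$, the number $k_A$ is the smallest $k'$-rank [10] among the $A^{[k]}$.

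A *second decomposition* is any expression (1) of the same matrices with factors $A',S',B'$ and the same list of block sizes. No rank condition is imposed on it, so fewer or smaller terms are included by padding with zeros. Given a numbering of its terms, row $k$ is *identified* if $\mathcal A_r'^{[k]}=\mathcal A_r^{[k]}$ for every $r$. Identified columns are defined likewise.

### 2.2 Splittings and the Multiset Kruskal Rank

**Definition 2.3 (Splitting).** A *splitting* is a family of subspaces $\mathcal X^{[k]},\mathcal Y^{[l]}\subseteq\mathbb F^n$ such that
$$x^\top S^{[k,l,q]}y=0\qquad\text{for all }x\in\mathcal X^{[k]},\ y\in\mathcal Y^{[l]}\text{ and all }k,l,q.$$
Its *defect* is $\max_{k,l}\,(n-\dim\mathcal X^{[k]}-\dim\mathcal Y^{[l]})$. The pair $(k,l)$ is *mixed* if the supports of $\mathcal X^{[k]}$ and $\mathcal Y^{[l]}$ intersect.

Nondegeneracy makes the defect nonnegative. The splittings $\mathcal X^{[k]}=V_P$, $\mathcal Y^{[l]}=V_{P^c}$ have defect zero and no mixed pair.

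**Definition 2.4 (Multiset Kruskal rank).** For $0\le\theta<1$, let $k_S(\theta)$ be the largest integer $\kappa\le n$ such that every splitting of defect at most $\kappa-2$ has at most $\theta KL$ mixed pairs.

**Remark 1.** The rank $k_S(\theta)$ depends on the sources alone. It is unchanged when each source is replaced by a similar one. For scalar sources and one-dimensional subspaces, a splitting is a relation $\sum_r x_r^{[k]}S_r^{[k,l,q]}y_r^{[l]}=0$. Thus it is a linear dependence among sources that have been rescaled separately in each dataset.

## 3 A Multiset Analogue to Kruskal's Theorem

### 3.1 Uniqueness

The first two lemmas identify the new rank in the two classical settings.

**Lemma 1 (Schur's setting).** For any $\theta$, we have $k_S(\theta)\ge2$ if and only if all sources are irreducible and no two are similar.

**Lemma 2 (Kruskal's setting).** If $K=L=1$ and all $m_r=1$, then $k_S(\theta)$ is the Kruskal rank of the $Q\times R$ matrix $C=(S_r^{[1,1,q]})$.

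**Theorem 3.1 (Multiset Kruskal theorem).** Let $0\le\theta<1/4$ and suppose that
$$k_A+k_B\ge R+2,\qquad r_A+r_B+k_S(\theta)\ge2n+2. \tag{2}$$
Choose an integer $i$ with $R-k_B<i<k_A$, and put $\gamma=\dfrac{R(R-1)}{i(R-i)}$.

Then the terms of any second decomposition can be numbered so that all but at most $\gamma\theta K$ rows and $\gamma\theta L$ columns are identified. Whenever $k$ and $l$ are identified, the two decompositions of $T^{[k,l,q]}$ agree term by term.

If $k_A,k_B\ge R/2+1$, one may take $i=\lfloor R/2\rfloor$, and then $\gamma<4$. If (2) holds with $\theta=0$, the decomposition is unique.

**Corollary 3.1.** Kruskal's theorem follows from Theorem 3.1 with $K=L=1$, $m_r=1$ and $\theta=0$.

Indeed, $k_A+k_B+k_C\ge2R+2$ implies both inequalities in (2), by Lemma 2.

**Corollary 3.2.** If all $A^{[k]}$ and $B^{[l]}$ have full column rank, and the sources are irreducible and pairwise non-similar, then (1) is unique.

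This is the case $\theta=0$, by Lemma 1. It recovers the uniqueness behind the strict case of [1, Theorem 4.1].

Lemmas 1 and 2 are proved in Appendix B, and Theorem 3.1 in Appendix C.

### 3.2 The Rank of Generic Sources

We call the cores *generic* if their entries are algebraically independent over $\mathbb Q$. This holds outside a set of measure zero. Put $\Delta=QKL/(K+L)$.

**Theorem 3.2 (Generic rank).** Let the cores be generic and let $d\ge1$ be an integer. In every splitting of defect at most $d$, the fraction of mixed pairs is at most $\min\{n,135\nu d\}/\Delta$. Moreover,
$$\min\Big\{n,\frac{\theta\Delta}{135\nu}\Big\}\ \le\ k_S(\theta)\ \le\ 2\theta\Delta+Q+1. \tag{3}$$
The upper bound holds for all nondegenerate cores.

The bound $n/\Delta$ is a direct count. The substance of the theorem is the bound $135\nu d/\Delta$, which does not grow with the number of sources or with their common size. Its proof uses the following lemma, which we also need in Section 4.

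**Lemma 3 (Expansion).** Let the cores be generic and let $QL>12(D+1)$. Suppose we are given nonzero vectors $u^{[k]}$ for $k$ in a set $\mathcal K$ of rows, and subspaces $\mathcal Z^{[l]}$ of dimension at most $D$, such that:

1. $S^{[k,l,q]\top}u^{[k]}\in\mathcal Z^{[l]}$ for all $k\in\mathcal K$ and all $l,q$;
2. the support of each $u^{[k]}$ contains a source $r$ such that $V_r\subseteq\mathcal Z^{[l]}$ for at most $L/3$ columns.

Then $|\mathcal K|\le12D/Q$.

Theorem 3.2 and Lemma 3 are proved in Appendix D.

## 4 Uniqueness and Identifiability of Underdetermined JISA

There are now $K$ real datasets. Dataset $k$ is $\sum_rA_r^{[k]}s_r^{[k]}$, where $s_r^{[k]}$ has dimension $m_r$. Different sources are uncorrelated. Source $r$ has a positive definite covariance matrix $S_r$ with blocks $S_r^{[k,l]}$. We use only the cross-covariances
$$T^{[k,l]}=A^{[k]}S^{[k,l]}A^{[l]\top},\qquad k\ne l. \tag{4}$$
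Each dataset may therefore also contain noise of unknown covariance, uncorrelated with the sources and with the other noises. A *second model* is another solution $A',S'$ of (4) with the same block sizes.

Let $\delta=n-r_A$ be the largest nullity of a mixing matrix. For matrices of full row rank, it is the largest number of missing sensors in a dataset. We call a mixing *allowed* if
$$k_A\ge R/2+1,\qquad\delta\ge1,\qquad K\ge K_0:=\min\{25n,\ 5000\nu\delta\}. \tag{5}$$
The first condition gives $r_A\ge n/2+1$, so $2\delta+2\le n$. Put $i=\lfloor R/2\rfloor$.

### 4.1 Analysing a Second Model

Assume that the free entries of $S_1,\dots,S_R$ are algebraically independent. Fix any allowed mixing, which may depend on the sources, and any second model.

#### 4.1.1 Many datasets are identified

Use $\lfloor K/2\rfloor$ datasets as rows and the others as columns. This gives a decomposition (1) with generic cores, $Q=1$ and $\Delta\ge(K^2-1)/(4K)$.

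Put $\mu=\min\{n,270\nu\delta\}$ and $\theta=\mu/\Delta$. Then $4\theta K\le17\mu<K$. Theorem 3.2 with $d=2\delta$ gives $k_S(\theta)\ge2\delta+2$, so Theorem 3.1 applies. After renumbering the second model, the set $G$ of identified datasets satisfies
$$|G|\ge K-17\mu>12(\delta+1). \tag{6}$$

#### 4.1.2 What an unidentified dataset implies

Let $k\notin G$. For $l\in G$, each $A_r'^{[l]}$ equals $A_r^{[l]}$ times an invertible matrix. Hence there is a block-diagonal $\tilde S^{[k,l]}$ such that
$$E^{[k,l]}A^{[l]\top}=0,\qquad E^{[k,l]}:=A^{[k]}S^{[k,l]}-A'^{[k]}\tilde S^{[k,l]}.$$
We have $E^{[k,l]}\ne0$. Otherwise $\mathcal A_r^{[k]}\subseteq\mathcal A_r'^{[k]}$ for all $r$, and dimensions would force equality. Fix $l_0\in G$ and a nonzero vector $v_k$ in the range of $E^{[k,l_0]}$.

Let $|I|=i$. Say that $I$ *detects* $k$ if $v_k\notin\mathcal A_I^{[k]}$. By Lemma A.3, at least half of the sets $I$ detect $k$.

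If $I$ detects $k$, then $\mathcal A_I^{[k]}\not\subseteq\mathcal A_I'^{[k]}$. To see this, suppose that the inclusion holds, so that the two spaces are equal. For $\xi\perp\mathcal A_I^{[k]}$, the vector $E^{[k,l_0]\top}\xi$ lies in $V_{I^c}\cap\ker A^{[l_0]}=0$. Thus $v_k\in\mathcal A_I^{[k]}$, a contradiction.

We can therefore choose $\xi\perp\mathcal A_I'^{[k]}$ with $u^{[k]}:=(A^{[k]\top}\xi)_I\neq0$. Projecting $E^{[k,l]\top}\xi\in\ker A^{[l]}$ on $V_I$ gives
$$S^{[k,l]\top}u^{[k]}\in\mathcal Z^{[l]}:=(\ker A^{[l]})_I\qquad\text{for all }l\in G. \tag{7}$$
Here $\dim\mathcal Z^{[l]}\le\delta$. Also $\mathcal Z^{[l]}$ contains no $V_r$, since the blocks in $I^c+r$ are independent.

#### 4.1.3 Counting the unidentified datasets

*Arbitrary mixing.* Apply Lemma 3 to (7), with $G$ as the set of columns. By (6), each $I$ detects at most $12\delta$ datasets. Averaging over $I$ gives $K-|G|\le24\delta$.

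*The exact count.* Suppose that $\delta<R/2$ and that $\delta+1$ datasets are unidentified. Build $I$ one element at a time. By Lemma A.3, each of the $\delta+1$ vectors $v_k$ forbids at most one next element. There are always at least $\lceil R/2\rceil+1>\delta+1$ candidates. Hence a single $I$ detects all these datasets.

Number them $1,\dots,\delta+1$ so that $N_k=m(\operatorname{supp}u^{[k]})$ is nondecreasing. For each $l\in G$, one of the $\delta+1$ vectors in (7) lies in the span of its predecessors. Some index $p$ has this property for at least $|G|/(\delta+1)$ columns.

Consider the field generated by $u^{[1]},\dots,u^{[p]}$ and by the blocks $S^{[k,l]}$ with $k<p$ and $l\in G$. By Lemma A.2, each of those columns imposes at least $N_p/(\delta+1)$ linear equations on $S^{[p,l]}$ over this field. The vectors involve at most $(\delta+1)N_p$ parameters. Lemma A.1 gives $|G|\le(\delta+1)^3$. This is impossible if $K\ge K_0+(\delta+1)^3$, because $K-|G|\le24\delta<K_0$.

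*Mixing fixed in advance.* Suppose that the source entries are algebraically independent over the field generated by the mixing entries. The spaces $\mathcal Z^{[l]}$ are defined over that field. For one unidentified dataset, (7) imposes at least $|G|N_k/(\delta+1)>N_k$ equations with only $N_k$ parameters. This contradicts Lemma A.1, so every dataset is identified.

### 4.2 Main Result: Identifiability with Missing Sensors

Two scenarios show that these conclusions have the right form.

**Scenario 4.1 (One dataset lost for each missing sensor).** Let the free source entries be algebraically independent. Let $1\le\delta\le n-n_{\lceil R/2\rceil+1}$ and $K\ge2\delta$.

Choose $z^{[1]},\dots,z^{[\delta]}$ in turn, taking for $z^{[l]}$ a generic real vector orthogonal to all $S^{[l,k]}z^{[k]}$ with $k<l$. Those vectors are themselves generic, so no entry of $z^{[l]}$ vanishes. This imposes the $\binom\delta2$ relations
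$$z^{[k]\top}S^{[k,l]}z^{[l]}=0,\qquad k<l\le\delta. \tag{8}$$
Each relation can be solved for one entry of $S^{[k,l]}$. By counting transcendence degrees, the remaining coordinates of $(S,z)$ are algebraically independent.

Let $A^{[l]}$ be any matrix whose kernel is spanned by the vectors $S^{[l,k]}z^{[k]}$ with $k\le\delta$ and $k\ne l$. For $l>\delta$, this kernel is a generic subspace of dimension $\delta$. For $l\le\delta$, it is a generic subspace of $z^{[l]\perp}$ of dimension $\delta-1$. In both cases $\operatorname{rank}A_P^{[l]}\ge\min\{m(P),n-\delta\}$. Hence $k_A\ge R/2+1$, and the largest nullity is $\delta$.

For $k\le\delta$, put
$$A'^{[k]}=A^{[k]}-w_kz^{[k]\top},\qquad w_k=\frac{2A^{[k]}S^{[k,k]}z^{[k]}}{z^{[k]\top}S^{[k,k]}z^{[k]}}.$$
Keep the sources and the other mixing matrices. The choice of kernels and (8) preserve all cross-covariances. The choice of $w_k$ preserves the covariance of each dataset as well.

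We have $w_k\ne0$, because $S^{[k,k]}z^{[k]}\notin z^{[k]\perp}$. The vector $w_k$ lies in at most one $\mathcal A_r^{[k]}$, and every other block changes its range. So these $\delta$ datasets are unidentified. Any other numbering leaves the remaining $K-\delta$ datasets unidentified.

**Scenario 4.2 (All datasets lost).** Vandermonde matrices are the usual extremal examples for Kruskal's inequality; compare [16]. Let all $m_r=m$, let $R\ge3$, and put $c=\lceil R/2\rceil$. With $a(t)=(1,t,\dots,t^{c-1})^\top$ and distinct $t_r$, take $A_r^{[k]}=a(t_r)\otimes I_m$. Then $k_A=c$.

Choose new points $t_r'\ne t_r$ close to $t_r$, with Lagrange polynomials $\ell_1,\dots,\ell_R$. Since $2c-2\le R-1$,
$$a(t_r)a(t_r)^\top=\sum_s\ell_s(t_r)\,a(t_s')a(t_s')^\top.$$
The blocks $a(t_s')\otimes I_m$ and the covariances $S_s'=\sum_r\ell_s(t_r)S_r$ therefore produce the same data. Each $S_s'$ is close to $S_s$, hence positive definite. No dataset is identified.

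Together with Section 4.1, these scenarios prove the main result.

**Theorem 4.1 (Underdetermined JISA).** Fix $K$ and $m_1,\dots,m_R$. Statements 1 and 2 hold after a suitable numbering of the sources of the second model.

1. For every allowed mixing and almost all source covariances, every second model has all datasets identified. Each source's contribution to (4) is then unique.
2. For almost all source covariances, the following holds for all allowed mixings at once. Every second model leaves at most $24\delta$ datasets unidentified. If $\delta<R/2$ and $K\ge K_0+(\delta+1)^3$, it leaves at most $\delta$.
3. For almost all source covariances, and every $\delta$ that occurs for an allowed mixing, there are an allowed mixing of largest nullity $\delta$ and a second model that leaves at least $\delta$ datasets unidentified under every numbering.
4. For equal dimensions and $R\ge3$, the condition $k_A\ge R/2+1$ cannot be lowered. With $k_A=\lceil R/2\rceil$, all datasets can be unidentified, for any sources and any $K$.

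For IVA, $n=R$, so the condition $\delta<R/2$ holds automatically.

## 5 Discussion

Irreducibility and non-similarity form the level $k_S\ge2$ of a scale whose higher levels compensate for missing sensors. Inequality (2) gives the rate: one unit of $k_S$ for each dimension lost on either side. For generic sources with bounded $\nu$, Theorem 3.2 shows that $k_S$ grows in proportion to the product of the number of datasets and the number $Q$ of matrices per pair, until it reaches $n$. In this sense the two types of diversity multiply. Table 1 compares the three settings.

| | Multiset Schur lemma [1] | Kruskal [2] | Theorem 3.1 |
|---|---|---|---|
| Data | coupled matrices | one tensor | coupled matrices or tensors |
| Terms | blocks | rank one | square blocks |
| Factors | invertible | $k_A+k_B\ge R+2$ | $k_A+k_B\ge R+2$ |
| Sources | irreducible, non-similar | $k_C\ge2R+2-k_A-k_B$ | $k_S(\theta)\ge2n+2-r_A-r_B$ |
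| Exceptions | none | none | a fraction at most $\gamma\theta$ |

Table 1: Three uniqueness conditions.

The results have limits. The constants in $K_0$ are not optimized, and we do not know whether the factor $\nu$ or the term $(\delta+1)^3$ is needed. We do not treat sources whose dimension varies between datasets, or the vanishing cross-covariances of the relaxed case in [1]. Finally, we give no algorithm for the decomposition, and by Lemma 2 computing $k_S$ is at least as hard as computing a Kruskal rank.

## A Some Algebraic Properties

**Minors.** To *shorten $\mathcal X$ at source $u$*, replace every $\mathcal X^{[k]}$ by $\{x\in\mathcal X^{[k]}:x_u=0\}$, replace every $\mathcal Y^{[l]}$ by its projection away from $V_u$, and discard source $u$. The result is a splitting of the remaining sources.

At the pair $(k,l)$, the dimensions lost are $\dim\mathcal X_u^{[k]}$ and $\dim(\mathcal Y^{[l]}\cap V_u)$. These two spaces are orthogonal under the invertible matrix $S_u^{[k,l,1]}$. The total loss is thus at most $m_u$, and the defect does not increase. Shortening $\mathcal Y$ is symmetric. A *minor* is the result of any sequence of such steps.

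**Lemma A.1.** Let $s_1,\dots,s_h$ be algebraically independent over a field $F_0$. Let $F$ be generated over $F_0$ by some of the $s_j$ and by $p$ further numbers, called parameters. If the other $s_j$ satisfy $e$ independent linear equations over $F$, then $e\le p$.

*Proof.* The transcendence degree of $F(s_1,\dots,s_h)$ over $F_0$ is at least $h$ and at most $p+h-e$. ∎

**Lemma A.2.** Let $u\ne0$ have support $P$. Let $\dim\mathcal U\le D$ and $V_P\not\subseteq\mathcal U$. Then $S^\top u\in\mathcal U$ imposes at least $m(P)/(D+1)$ independent linear equations on a block-diagonal matrix $S$.

*Proof.* The map $S\mapsto S^\top u$ is onto $V_P$. The number of equations is therefore $m(P)-\dim(\mathcal U\cap V_P)\ge\max\{1,m(P)-D\}\ge m(P)/(D+1)$. ∎

**Lemma A.3.** Suppose that any $i+1$ blocks of $A$ have full column rank together, where $i<R$. Let $|J|\le i$ and $v\notin\mathcal A_J$. If $|J|<i$, then $v\in\mathcal A_{J+t}$ for at most one $t$. Moreover, $v\notin\mathcal A_I$ for at least a fraction $(R-i)/(R-|J|)$ of the $i$-sets $I\supseteq J$.

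*Proof.* If $|J|<i$ and $t\neq t'$ lie outside $J$, then $\mathcal A_{J+t}\cap\mathcal A_{J+t'}=\mathcal A_J$. This proves the first claim. Now enlarge $J$ by random elements, one at a time. The vector $v$ stays outside the span with probability at least $\prod_{j=|J|}^{i-1}\big(1-\frac1{R-j}\big)=\frac{R-i}{R-|J|}$. ∎

A *star* consists of all $i$-subsets of $[R]$ that contain a given $(i-1)$-set, called its centre. A *co-star* consists of all $i$-subsets of a given $(i+1)$-set. The next lemma is a standard fact about Johnson graphs.

**Lemma A.4.** Let $1\le i<R$. Suppose that a map $\varphi$ on the $i$-sets sends every star bijectively onto a star, and every co-star bijectively onto a co-star. Then $\varphi$ is induced by a permutation of $[R]$.

*Proof.* The case $i=1$ is immediate. For $i\ge2$, let $\psi(H)$ be the centre of the image of the star of $H$.

Take $|J|=i-2$ and distinct $s,t,u\notin J$. The images of $J+s+t$, $J+s+u$ and $J+t+u$ are three distinct members of a co-star. Their pairwise intersections are $\psi(J+s)$, $\psi(J+t)$ and $\psi(J+u)$. These are therefore distinct and share an $(i-2)$-set.

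It follows that $\psi$ maps stars bijectively onto stars. It also maps the $(i-1)$-subsets of $I$ bijectively onto those of $\varphi(I)$. By induction $\psi$ is induced by a permutation. Taking unions shows that the same permutation induces $\varphi$. ∎

## B Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Replace $S^{[k,l,q]}$ by
$$(S^{[k,1,1]})^{-1}S^{[k,l,q]}(S^{[1,l,1]})^{-1}S^{[1,1,1]}.$$
Then $S^{[k,1,1]}=S^{[1,l,1]}=I$. Regard $\mathbb F^n=\bigoplus V_r$ as a module over the algebra generated by all these matrices. With this normalization, irreducible sources are simple modules and similar sources are isomorphic modules.

The splittings of defect zero are exactly the families $\mathcal Y^{[l]}=\mathcal Y$, $\mathcal X^{[k]}=\mathcal Y^\perp$, where $\mathcal Y$ is a submodule. If $\mathcal Y$ is some $V_P$, no pair is mixed. Otherwise all pairs are mixed.

Thus $k_S(\theta)\ge2$ means that the $V_P$ are the only submodules. This holds when the $V_r$ are simple and pairwise non-isomorphic. Otherwise a nonzero proper submodule of some $V_r$, or the graph of an isomorphism, gives a further submodule. ∎

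*Proof of Lemma 2.* Consider a mixed splitting of defect $d$. Pass to a mixed minor with the fewest sources, and let $r$ lie in both supports.

If $\dim\mathcal X\ge2$, some coordinate $x_u$ is independent of $x_r$ on $\mathcal X$. Shortening $\mathcal X$ at $u$ then leaves a smaller mixed minor. Hence $\dim\mathcal X=1$, and likewise $\dim\mathcal Y=1$. The minor therefore has at most $d+2$ sources. The products $x_sy_s$ give a nontrivial relation among their columns in $C$, so $k_C\le d+1$. This proves $k_S\ge k_C$.

If $k_C<R$, take a relation $Cy=0$ whose support $P$ has $k_C+1$ elements. Let $\mathcal Y=\operatorname{span}y$ and $\mathcal X=\operatorname{span}\mathbf 1_P+V_{P^c}$. This splitting is mixed and has defect $k_C-1$, so $k_S\le k_C$. If $k_C=R$, the same inequality holds by definition. ∎

## C Proof of Theorem 3.1

**Step 1: A second decomposition produces splittings.** For $I\subseteq[R]$, put
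$$\mathcal X^{[k]}=\{A^{[k]\top}\xi:\xi\perp\mathcal A_I'^{[k]}\},\qquad\mathcal Y^{[l]}=\{B^{[l]\top}\eta:\eta\perp\mathcal B_{I^c}'^{[l]}\}.$$
Every term of the second decomposition is annihilated by $\xi$ or by $\eta$, so this is a splitting. We have $\dim\mathcal X^{[k]}\ge r_A-m(I)$ and $\dim\mathcal Y^{[l]}\ge r_B-m(I^c)$. By (2), the defect is at most $k_S(\theta)-2$. So at most a fraction $\theta$ of the pairs are mixed.

The complements of the two supports are
$$P_k=\{r:\mathcal A_r^{[k]}\subseteq\mathcal A_I'^{[k]}\},\qquad P_l'=\{r:\mathcal B_r^{[l]}\subseteq\mathcal B_{I^c}'^{[l]}\}.$$
At an unmixed pair they cover $[R]$. Since $i<k_A$ and $R-i<k_B$, Definition 2.2 gives, for all $k$ and $l$,
$$|I|\le i\ \Rightarrow\ m(P_k)\le m(I),\qquad|I|\ge i\ \Rightarrow\ m(P_l')\le m(I^c). \tag{9}$$

Let $|I|=i+1$ and let $(k,l)$ be unmixed. Then $m(P_k)\ge m(I)$, and $m(I)\le n_{k_A}$. Hence $\dim\mathcal A_I'^{[k]}\ge m(I)$. This proves:

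$(*)$ For each $(i+1)$-set $I$, the matrix $A_I'^{[k]}$ has full column rank for at least a fraction $1-\theta$ of the rows.

**Step 2: A correspondence common to most datasets.** Let $|I|=i$. At an unmixed pair, (9) forces $P_l'=P_k^c$ and $m(P_k)=m(I)$. It follows that $\mathcal A_I'^{[k]}=\mathcal A_{P_k}^{[k]}$ and $\mathcal B_{I^c}'^{[l]}=\mathcal B_{P_l'}^{[l]}$.

Some column is unmixed with at least a fraction $1-\theta$ of the rows. All those rows have the same $P_k$, which we call $\varphi(I)$. Likewise, some row is unmixed with at least a fraction $1-\theta$ of the columns, and these have the same $P_l'$. Since $(1-\theta)^2>\theta$, one of these rows and one of these columns form an unmixed pair. The common $P_l'$ is therefore $\varphi(I)^c$.

Say that row $k$ *matches* $I$ if $\mathcal A_I'^{[k]}=\mathcal A_{\varphi(I)}^{[k]}$. Each $I$ is matched by at least a fraction $1-\theta$ of the rows. At a matching row, $P_k=\varphi(I)$ by (9). The same statements hold for columns, with complements.

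**Step 3: The correspondence is a permutation.** Let $|H|=i-1$, and let $s,t,u\notin H$ with $s\ne t$. Since $4\theta<1$, some row matches $H+s$, $H+t$ and $H+u$, and also satisfies $(*)$ for $H+s+t$. At this row, $\mathcal A_{H+s}'\cap\mathcal A_{H+t}'=\mathcal A_H'$. Hence $U=\varphi(H+s)\cap\varphi(H+t)$ satisfies
$$\mathcal A_U\subseteq\mathcal A_H'\subseteq\mathcal A_{H+u}'.$$
Thus $U\subseteq\varphi(H+u)$, and $e:=m(H)-m(U)\ge0$ by (9).

As $s,t,u$ were arbitrary, the $g=R-i+1\ge2$ sets $\varphi(H+s)$ have a single pairwise intersection $U$. The *petals* $\varphi(H+s)\setminus U$ are disjoint, and their weights under $m(\cdot)$ are $m_s+e$. Summing the weights gives
$$n-m(H)+ge\le n-m(U)=n-m(H)+e.$$
Hence $e=0$, and the $g$ nonempty petals partition $U^c$. In particular, $|\varphi(I)^c|\ge R-i$ for every $I$.

The same argument for columns and complements gives $|\varphi(I)|\ge i$. So $|\varphi(I)|=i$, and all petals on both sides are singletons. Thus $\varphi$ maps stars onto stars and co-stars onto co-stars, bijectively. By Lemma A.4 it is induced by a permutation, which preserves dimensions because $e=0$. Renumber the second decomposition so that $\varphi(I)=I$.

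**Step 4: An unidentified row fails to match many sets.** Suppose that $\mathcal A_s'^{[k]}\ne\mathcal A_s^{[k]}$. If $\dim\mathcal A_s'^{[k]}<m_s$, row $k$ matches no $I$ containing $s$. Otherwise choose $v\in\mathcal A_s'^{[k]}\setminus\mathcal A_s^{[k]}$. A matched set $I\ni s$ must have $v\in\mathcal A_I^{[k]}$.

By Lemma A.3, in both cases the row fails to match at least a fraction
$$\frac iR\cdot\frac{R-i}{R-1}=\frac1\gamma$$
of all $i$-sets. Each set fails on at most a fraction $\theta$ of the rows. So at most $\gamma\theta K$ rows are unidentified. The argument for columns is symmetric.

**Step 5: The terms agree.** At an identified pair, the difference of the two decompositions has the form $\sum_rA_rD_rB_r^\top=0$. Given $r$, choose an $i$-set $I$ not containing $r$. There are vectors $\xi\perp\mathcal A_I$ and $\eta\perp\mathcal B_{I^c\setminus\{r\}}$ for which $A_r^\top\xi$ and $B_r^\top\eta$ take any prescribed values. Hence $D_r=0$. ∎

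## D Proof of Lemma 3 and Theorem 3.2

### D.1 Proof of Lemma 3

Order $\mathcal K$ so that $N_k=m(\operatorname{supp}u^{[k]})$ is nondecreasing. For each $l$, scan the vectors $S^{[k,l,q]\top}u^{[k]}$ in lexicographic order of $(k,q)$. *Mark* each one that is outside the span of its predecessors. A column has at most $D$ marks.

Call a row *heavy* if, in more than $L/3$ columns, more than $Q/2$ of its vectors are marked. Otherwise call it *light*. There are at most $6D/Q$ heavy rows.

Suppose that $|\mathcal K|>12D/Q$. Choose $p$ to maximize the excess of light over heavy rows among the first $p$. This maximum is positive. Every final segment of the first $p$ rows has at least as many light rows as heavy ones. The heavy rows can therefore be matched to distinct later light rows, which gives
$$\sum_{k\le p}N_k\le2\Lambda,\qquad\Lambda:=\sum_{k\le p,\ k\text{ light}}N_k>0.$$

Let $F$ be generated by the entries of $u^{[1]},\dots,u^{[p]}$ and by the matrices $S^{[k,l,q]}$, $k\le p$, whose vectors are marked. This uses at most $2\Lambda$ parameters. The span $\mathcal U^{[l]}\subseteq\mathcal Z^{[l]}$ of these marked vectors in column $l$ is defined over $F$. It contains every unmarked vector of that column with $k\le p$.

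For a light row $k$, there are at least $L/3$ columns in which at least $Q/2$ vectors are unmarked and $V_{\operatorname{supp}u^{[k]}}\not\subseteq\mathcal Z^{[l]}$. By Lemma A.2, the unmarked matrices satisfy at least
$$\frac{QL}{6(D+1)}\Lambda>2\Lambda$$
independent linear equations over $F$. This contradicts Lemma A.1. ∎

### D.2 A direct count

Take $x^{[k]}\in\mathcal X^{[k]}$ and $y^{[l]}\in\mathcal Y^{[l]}$ with the same supports as these subspaces. Consider the mixed pairs whose common support lies in a given set $W$. Each gives $Q$ nontrivial equations $x^{[k]\top}S^{[k,l,q]}y^{[l]}=0$. These equations concern distinct matrices, and their coefficients involve only $x_W^{[k]}$ and $y_W^{[l]}$. By Lemma A.1, the number of such pairs is at most
$$m(W)(K+L)/Q. \tag{10}$$
Taking $W=[R]$ gives the fraction $n/\Delta$.

For the other bound we may assume $\Delta>135\nu d$. We first show that the splitting is close to one of the form $(V_P,V_{P^c})$. Lemma 3 and (10) then count the mixed pairs.

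### D.3 Reduction to few sources

Define the *overlap* $\rho(\mathcal X,\mathcal Y)$ as the largest number of pairs $(a_j,b_j)$ with the following properties. The vectors $a_j,b_j$ lie in the same block $V_{r_j}$. The functionals $a_j^\top$ are independent on $\mathcal X$, and the functionals $b_j^\top$ are independent on $\mathcal Y$. Then
$$\rho(\mathcal X,\mathcal Y)=\min_P\,(\dim\mathcal X_{P^c}+\dim\mathcal Y_P). \tag{11}$$

The inequality $\le$ is clear. For the converse we use the matroid intersection theorem [17]. For two matroids on a finite set $E$, with rank functions $f_1,f_2$, it states that the largest common independent set has size $\min_{E_1\subseteq E}\big(f_1(E_1)+f_2(E\setminus E_1)\big)$.

Let $E$ consist of all pairs of coordinate vectors from a common block. Use independence of the first members on $\mathcal X$ and of the second members on $\mathcal Y$. For any $E_1$ and any source, either $E_1$ spans all its coordinate functionals on $\mathcal X$, or $E\setminus E_1$ spans all of them on $\mathcal Y$. This gives (11).

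The overlap is monotone in each argument. It is invariant under an invertible block-diagonal map of either argument. Passing to a subspace of codimension $c$ lowers it by at most $c$.

**Lemma D.1.** A splitting of defect at most $d$ with $\rho(\mathcal X^{[1]},\mathcal Y^{[1]})\ge t\ge1$ has a minor with the same property and at most $4t+2d$ sources.

*Proof.* Take such a minor with the fewest sources. Put $\mathcal X=\mathcal X^{[1]}$ and $\mathcal Y=S^{[1,1,1]}\mathcal Y^{[1]}$. Each has codimension at most $d$ in the annihilator of the other. Fix $t$ pairs $(a_j,b_j)$ as above. They involve at most $t$ sources.

Let $u$ be any other source. By minimality, the $a_j^\top$ become dependent when $\mathcal X$ is shortened at $u$. So there is a nonzero $\alpha_u\in V_u$ such that $\alpha_u^\top$ agrees on $\mathcal X$ with a combination of the $a_j^\top$. Likewise there is a nonzero $\beta_u\in V_u$ such that $\beta_u^\top$ agrees on $\mathcal Y$ with a combination of the $b_j^\top$.

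Suppose that there is a set $W$ of $h=3t+2d$ such sources. Let $\mathcal E$ and $\mathcal F$ be the spans of the $\alpha_u$ and of the $\beta_u$ for $u\in W$. Then $\dim(\mathcal E\cap\mathcal X^\perp)\ge h-t$. So $\mathcal E\cap\mathcal Y$ has codimension at most $t+d$ in $\mathcal E$. The same holds for $\mathcal F\cap\mathcal X$ in $\mathcal F$. Since $\rho(\mathcal F,\mathcal E)=h$,
$$\rho(\mathcal F\cap\mathcal X,\ \mathcal E\cap\mathcal Y)\ge h-2(t+d)=t.$$
These subspaces are supported in $W$, so they survive in every minor on $W$. This contradicts minimality. ∎

### D.4 The overlap is less than $7d$

Suppose that $\rho(\mathcal X^{[1]},\mathcal Y^{[1]})\ge7d$. By Lemma D.1, pass to a minor of total dimension $N\le30d\,m_{\max}$ whose overlap at $(1,1)$ is $\rho\ge7d$. We compare parameters and equations in this minor.

*Parameters.* Choose $P$ attaining (11). Put $\epsilon_1=\dim\mathcal X_{P^c}^{[1]}$ and $\epsilon_2=\dim\mathcal Y_P^{[1]}$. All the spaces $S^{[k,1,1]\top}\mathcal X^{[k]}$ have codimension at most $d$ in $\mathcal Y^{[1]\perp}$. Therefore $\dim\mathcal X_{P^c}^{[k]}\le\epsilon_1+d$, and $\mathcal X^{[k]}\cap V_P$ has codimension at most $\epsilon_2+d$ in $V_P$.

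So $\mathcal X^{[k]}$ is specified by at most $\epsilon_2+d$ equations on $V_P$ and $\epsilon_1+d$ further vectors. This takes at most $(\rho+2d)N$ parameters. The same holds for each $\mathcal Y^{[l]}$.

*Equations.* Fix $(k,l)$ and drop the superscripts. By the codimension bound just used, $\mathcal X$ contains an invertible block-diagonal image of a subspace of $\mathcal X^{[1]}$ of codimension at most $d$. The same is true for $\mathcal Y$. Hence $\rho(\mathcal X,\mathcal Y)\ge\rho-2d$. Take a largest system of pairs $(a_j,b_j)$, with $c_r\le m_r$ of them in source $r$.

For each $j$, let $b\in V_{r_j}$ run through vectors that give a basis of the dual of $\mathcal Y_{r_j}$. The resulting block-diagonal forms $a_jb^\top$ are independent on $\mathcal X\times\mathcal Y$. So vanishing on $\mathcal X\times\mathcal Y$ imposes $e\ge\sum_rc_r\dim\mathcal Y_r$ independent equations on a block-diagonal matrix. Symmetrically, $e\ge\sum_rc_r\dim\mathcal X_r$.

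Now shorten $\mathcal X$ at all sources in turn. Write the total dimension lost at source $r$ as $m_r-d_r$. Then $0\le d_r\le m_r$, $\sum_rd_r\le d$, and $m_r-d_r\le\dim\mathcal X_r+\dim\mathcal Y_r$. Consequently,
$$2e\ge\sum_rc_r(m_r-d_r)\ge\sum_rm_r\max\{c_r-d_r,0\}\ge m_{\min}(\rho-3d).$$

Lemma A.1, applied to all $QKL$ matrices, now gives
$$\tfrac12QKL\,m_{\min}(\rho-3d)\le(K+L)(\rho+2d)\,30d\,m_{\max}.$$
Since $(\rho+2d)/(\rho-3d)\le9/4$, this implies $\Delta\le135\nu d$, a contradiction.

### D.5 Counting the mixed pairs

Return to the original splitting. By Section D.4 and (11), there is a set $P$ with $\epsilon_1+\epsilon_2<7d$, where $\epsilon_1=\dim\mathcal X_{P^c}^{[1]}$ and $\epsilon_2=\dim\mathcal Y_P^{[1]}$. Put $D_j=\epsilon_j+d$. Then $D_j+1\le8d$ and $D_1+D_2<9d$.

Let $\mathcal Z^{[l]}$ be the annihilator of $\mathcal Y^{[l]}\cap V_{P^c}$ inside $V_{P^c}$. The space $\mathcal Y^{[l]}$ has codimension at most $d$ in $(S^{[1,l,1]\top}\mathcal X^{[1]})^\perp$, so $\dim\mathcal Z^{[l]}\le D_1$. With $x^{[k]}$ as in Section D.2, we have $S^{[k,l,q]\top}x_{P^c}^{[k]}\in\mathcal Z^{[l]}$.

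Let $W_1\subseteq P^c$ consist of the sources $r$ with $V_r\subseteq\mathcal Z^{[l]}$ for more than $L/3$ columns. Then $m(W_1)\le3D_1$. Since $QL>\Delta>12(D_1+1)$, Lemma 3 applies to the vectors $x_{P^c}^{[k]}$ that are not supported in $W_1$. So all but at most $12D_1/Q$ rows have $\mathcal X^{[k]}$ supported in $P\cup W_1$.

Symmetrically, there is $W_2\subseteq P$ with $m(W_2)\le3D_2$ such that all but at most $12D_2/Q$ columns have $\mathcal Y^{[l]}$ supported in $P^c\cup W_2$. Outside these exceptional rows and columns, the common support lies in $W_1\cup W_2$. By (10), the number of mixed pairs is at most
$$\frac{12D_1L+12D_2K+27d(K+L)}Q\le\frac{123\,d\,(K+L)}Q.$$
This proves the first claim of Theorem 3.2.

For the lower bound in (3), take $d=\lfloor\theta\Delta/(135\nu)\rfloor$. If $d\ge1$, the first claim gives $k_S(\theta)\ge\min\{n,d+2\}$. If $d=0$, use $k_S(\theta)\ge1$.

For the upper bound, assume by symmetry that $K\le L$, and put $h=\lfloor\theta K\rfloor+1$. Let $\mathcal X^{[k]}$ be spanned by the all-ones vector for $h$ rows, and let it be zero for the others. Take each $\mathcal Y^{[l]}$ as large as possible. The defect is at most $hQ$. If $hQ<n$, then $hL>\theta KL$ pairs are mixed. If $hQ\ge n$, then $k_S(\theta)\le hQ$ by definition. In both cases $k_S(\theta)\le hQ+1\le2\theta\Delta+Q+1$. ∎
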